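# On the Optimal Adaptation Temperature for the Meta Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meta Gibbs algorithm with inverse temperature $\gamma$ fits each of its $m$ training tasks at inverse temperature $\beta=\gamma/m$. We ask how a new task should be fitted, with the meta parameter frozen, so that it does as well as the training tasks. The answer is to run the Gibbs base-learner at $2\beta$. For bounded losses, the risk on a new task with $k$ samples then exceeds the risk on the training tasks by at most $2\beta(\sigma^2+\frac1{4k})$, to leading order, provided $k$ is at most four times the training sample size. Here $\sigma$ measures how much the tasks vary in difficulty, and no complexity or information term appears. The rule is asymptotically minimax among all adaptation rules, including the constant. No other multiple of $\beta$ is minimax. Reusing $\beta$ can produce the largest possible gap, even when all tasks are identical.

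## I. Introduction

A joint-training meta learning algorithm fits a shared meta parameter together with one parameter for each training task. At deployment, the meta parameter is frozen and a base-learner fits the new task. Generalization in this setting has been studied through uniform convergence [1], PAC-Bayesian inequalities [2]–[5], and information measures [6]–[9].

Bu, Tetali, Aminian, Rodrigues and Wornell [10] model joint training by one Gibbs distribution over all parameters. Its energy is an average over $m$ tasks, so the induced base-learner is a Gibbs algorithm with inverse temperature $\beta=\gamma/m$. They apply this same base-learner to the new task.

Nothing forces that choice. A training task influences the meta parameter and a new task does not, so the two need not be treated alike. We therefore regard the adaptation rule as a design variable. We measure a rule by its *transfer gap*: the population risk on the new task minus the population risk on the training tasks. How small can this gap be made, and by which rule?

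Our contributions are the following.

- We bound the transfer gap of the Gibbs base-learner at every inverse temperature $\lambda>\beta$. The complexities of both the meta parameter and the task parameter cancel from the bound.
- We prove a lower bound for all adaptation rules, including rules that know the task environment and keep the training data. It matches the upper bound at $\lambda=2\beta$ with the exact leading constant.
- For identical tasks with $n$ samples each and $\sqrt n\ll\beta\ll n$, we determine the worst-case gap at $\lambda=c\beta$ for every $c$. It tends to one for $c\le1$ and is asymptotic to $\frac{c^2}{c-1}\frac{\beta}{8n}$ for $c>1$.

## II. Preliminaries

All spaces are standard Borel and logarithms are natural. We write $D(P\|Q)$ for KL divergence, $I$ for mutual information, and $I_{\rm SKL}$ for the sum of mutual and lautum information. For bounded $f$, the Gibbs variational principle states that
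$$-\log\int e^{-f}d\pi=\min_\rho\Big\{\int f\,d\rho+D(\rho\|\pi)\Big\},\tag{1}$$
with minimizer $\rho\propto e^{-f}\pi$.

A variable $Y$ is $\sigma$-sub-Gaussian if $\log\mathbb E e^{t(Y-\mathbb EY)}\le t^2\sigma^2/2$ for all real $t$. An average of $n$ independent $[0,1]$-valued variables has this property with $\sigma^2=1/(4n)$. If $f(x,Y)$ is $\sigma$-sub-Gaussian under $P_Y$ for every $x$, then (1) gives the decoupling inequality [11]
$$t\big(\mathbb E_{P_X\otimes P_Y}f-\mathbb E_{P_{X,Y}}f\big)\le I(X;Y)+t^2\sigma^2/2.\tag{2}$$

We use two further known results.

**(F1)** (Entropic optimal transport [12].) Let $q,\mu$ be probability measures and let $c(x,y)$ be bounded and measurable. Among couplings $\kappa$ of $q$ and $\mu$, the maximum of $\mathbb E_\kappa c-D(\kappa\|q\otimes\mu)$ is attained. The maximizer has density $e^{c(x,y)+f(x)+g(y)}$ with respect to $q\otimes\mu$, with $f,g$ bounded and measurable.

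**(F2)** (Kearns–Saul inequality [13].) For $0<p<1$, a $\mathrm{Bern}(p)$ variable is sub-Gaussian with
$$\sigma^2=\frac{1-2p}{2\log((1-p)/p)}\le\frac1{2\log(1/p)},$$
where the value at $p=1/2$ is $1/4$.

## III. Background and Related Work

**Gibbs Algorithm and Meta Learning:** The generalization error of the supervised Gibbs algorithm equals $I_{\rm SKL}/\gamma$ [14]. In [10], the same formula is stated for the meta generalization error. That calculation correctly gives the generalization error on the training tasks. Its extension to a new task treats the meta parameter as independent of a training dataset; Wen et al. [9] also remark on an implicit independence assumption in [7], [10]. The term left out is the transfer gap. The other bound of [10], $\gamma/m+\gamma/n$ for the super-task algorithm, is vacuous once $\beta\ge1$.

**Complexity-Dependent Bounds:** The guarantees in [2]–[9] contain divergences from a prior or information terms. The closest are those of Rothfuss et al. [3] and Riou et al. [4], who use Gibbs distributions at both levels and the same base-learner for training and new tasks. Task similarity enters the bounds of [15] through divergences between data distributions. Our bounds hold in expectation and are specific to the meta Gibbs algorithm. In return they contain no complexity term, and they can be small for very different tasks.

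**Changing the Base-Learner at Test Time:** Bernacchia [16] shows that, for MAML in mixed linear regression, the best inner learning rates for training and adaptation differ. We know of no earlier distribution-free or minimax result of this kind for Gibbs meta learning.

**Techniques:** Comparing two temperatures to cancel a complexity term is the idea behind Catoni's localization [17, Sec. 1.3]. We use it across training and new tasks, and obtain the sharp constant from entropic optimal transport. Lemma 3 follows the interpolation method of Carmona and Hu [18]. The lower bounds exploit the difference between annealed and quenched averages, as in the random energy model [19].

## IV. Transfer Gap of the Meta Gibbs Algorithm

### A. Problem Formulation

A task is a distribution on the sample space. The training tasks $M_1,\dots,M_m$ and the new task $T$ are i.i.d. from $P_\tau$. Task $M_i$ supplies a dataset $D_i$ of $n$ i.i.d. samples, and $T$ supplies a dataset $D_T$ of $k$ i.i.d. samples.

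The loss $\ell(u,w,z)\in[0,1]$ depends on a meta parameter $u$ and a task parameter $w$. Let $L_E(u,w,D)$ be its average over a dataset and $L_P(u,w,T)$ its mean under a task. An *instance* consists of $P_\tau$, $\ell$, and a prior $\pi(du)\prod_i\pi(dw_i|u)$.

The meta Gibbs algorithm [10] draws $(U,W_{1:m})$ from the distribution proportional to
$$\pi(du)\prod_{i=1}^m\pi(dw_i|u)\,e^{-\beta L_E(u,w_i,D_i)},\qquad\beta=\gamma/m>0.\tag{3}$$
Its empirical and population risks on the training tasks are
$$\widehat L=\mathbb E\,L_E(U,W_1,D_1),\qquad\bar L=\mathbb E\,L_P(U,W_1,M_1).$$
By symmetry, these equal the averages over all $m$ tasks.

An *adaptation rule* $\mathcal A$ is any Markov kernel that produces $W_T$ from $(U,W_{1:m},D_{1:m},D_T)$. It may depend on the instance. The Gibbs rule $\mathcal G_\lambda$ uses only $U$ and $D_T$, and draws $W_T$ from
$$\frac{\pi(dw|U)\,e^{-\lambda L_E(U,w,D_T)}}{V_\lambda(U,D_T)},\qquad V_t(u,D)\triangleq\int e^{-tL_E(u,w,D)}\pi(dw|u).$$
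The rule considered in [10] is $\mathcal G_\beta$, with $k=n$.

Put $L_{\rm new}(\mathcal A)=\mathbb E\,L_P(U,W_T,T)$. The *transfer gap* and the *meta generalization error* are
$$\Delta(\mathcal A)\triangleq L_{\rm new}(\mathcal A)-\bar L,\qquad\overline{\rm gen}(\mathcal A)\triangleq L_{\rm new}(\mathcal A)-\widehat L.$$
Their difference does not depend on the rule:
$$\bar L-\widehat L=\frac{I_{\rm SKL}(U,W_{1:m};D_{1:m}|M_{1:m})}{\gamma}\le\frac{\beta}{4n}.\tag{4}$$
The equality is the calculation of [10], [14], and the inequality is Lemma 1 in Appendix A.

We measure the difficulty of a task by its population free energy,
$$F_t(u,T)\triangleq-\frac1t\log\int e^{-tL_P(u,w,T)}\pi(dw|u).$$
This is a soft minimum of the risk over the task parameter. An instance has *spread* at most $\sigma$ if $F_t(u,T)$ is $\sigma$-sub-Gaussian under $T\sim P_\tau$ for all $u$ and all $t>0$. Since $F_t\in[0,1]$, every instance has spread at most $1/2$. We write
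$$v\triangleq\sigma^2+\frac1{4k}.$$

### B. Upper Bound for Colder Adaptation

Our first theorem holds for all $m,n,k$ and all priors. It is proved in Appendix B.

**Theorem 1.** *For every instance with spread at most $\sigma$ and every $\lambda>\beta$,*
$$\Delta(\mathcal G_\lambda)\le\frac1{\lambda-\beta}\Big(\frac{\lambda^2\sigma^2}2+\max\Big\{\frac{\lambda^2}{8k},\frac{\beta^2}{8n}\Big\}+r\Big),\tag{5}$$
*where $r=0$ if $k=n$, and $r=\frac{\beta^3}{2n^2}\big(1+\sqrt{n/k}\big)$ otherwise.*

For $k=n$, the bound equals $\lambda^2v/(2(\lambda-\beta))$, which is smallest at $\lambda=2\beta$. Together with (4), this gives
$$\Delta(\mathcal G_{2\beta})\le\frac{2\sigma^2\gamma}m+\frac{\gamma}{2mn},\qquad\overline{\rm gen}(\mathcal G_{2\beta})\le\frac{2\sigma^2\gamma}m+\frac{3\gamma}{4mn}.\tag{6}$$
For $k\ne n$ we have $r/\beta=\frac\beta{2k}\cdot\frac\beta n\big(\frac kn+\sqrt{k/n}\big)$. Hence, for every $k\le4n$,
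$$\Delta(\mathcal G_{2\beta})\le2\beta v\,(1+6\beta/n).\tag{7}$$

*Remark 1 (Cost of doubling).* On every instance,
$$L_{\rm new}(\mathcal G_{2\beta})\le L_{\rm new}(\mathcal G_\beta)+\frac\beta{2k}.$$
Indeed, the empirical risk of $\mathcal G_t$ is non-increasing in $t$, and its within-task generalization error lies in $[0,t/(4k)]$ by [14] and Lemma 1. Doubling therefore costs little when $\beta\ll k$. Theorem 3 shows that it can lower the risk by almost one.

### C. Example: Classification Episodes

Suppose a task is formed by drawing $d$ classes $C_1,\dots,C_d$ independently from a pool. A sample is $(X,Y)$, with $Y$ uniform on $[d]$ and $X\sim C_Y$.

Replacing one class changes $L_P(u,w,T)$ by at most $1/d$, uniformly in $w$, so it changes $F_t(u,T)$ by at most $1/d$. The bounded differences inequality gives $\sigma^2\le1/(4d)$. For $k=n$ and any model,
$$\Delta(\mathcal G_{2\beta})\le\frac\gamma{2m}\Big(\frac1d+\frac1n\Big).$$

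Suppose instead that the tasks are relabelings of one classification problem. Let $w$ be an output layer, and let its prior and the loss be invariant under permutations of the classes. Then $F_t(u,T)$ does not depend on $T$, so $\sigma=0$. Here (6) gives $\overline{\rm gen}(\mathcal G_{2\beta})\le3\gamma/(4mn)$, although two tasks may disagree on every label.

## V. Optimality of Doubling

### A. Lower Bound for All Adaptation Rules

The next theorem, proved in Appendix D, gives a single instance on which no rule improves on (7) to leading order.

**Theorem 2.** *Let $k\le4n$, $0<\epsilon\le1/2$ and $\beta v\le\epsilon/32$. For every $m$, there is a finite instance with spread at most $\sigma$ on which every adaptation rule satisfies*
$$\Delta(\mathcal A)\ge2(1-\epsilon)\beta v-\frac{150}{\epsilon^2\beta}.$$
*On the same instance, $\bar L-\widehat L\ge(1-\epsilon)\beta/(4n)$.*

**Corollary 1.** *Consider any sequence of parameters with $k\le4n$, $\beta v\to0$ and $\beta^2v\to\infty$. With suprema over instances of spread at most $\sigma$,*
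$$\sup\inf_{\mathcal A}\Delta(\mathcal A)\ \sim\ \sup\Delta(\mathcal G_{2\beta})\ \sim\ \frac{2\sigma^2\gamma}m+\frac\gamma{2mk}.$$
*The same holds for $\overline{\rm gen}$ after adding $\gamma/(4mn)$ on the right.*

*Proof.* We have $\beta/n\le16\beta v\to0$ and $1/\beta=o(\beta v)$. Combine (4), (7) and Theorem 2, and then let $\epsilon\to0$. ∎

In particular, the constants in (6) cannot be improved by any rule. The optimal rule needs no knowledge of $\sigma$, and its temperature does not change when the new task has fewer samples than the training tasks.

*Remark 2 (The regime).* The condition $\beta v\to0$ says that the upper bound vanishes. For $\sigma=0$ and $k=n$, the two conditions together read $\sqrt n\ll\beta\ll n$. This range contains the usual PAC-Bayesian choice $\beta=\sqrt{8nK}$ for every task-level complexity $1\ll K\ll n$.

### B. Other Temperatures

The dependence on $\lambda$ in Theorem 1 is also sharp, and the restriction $\lambda>\beta$ is necessary. The proof is in Appendix E.

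**Theorem 3.** *Let $k=n$, $\beta/\sqrt n\to\infty$ and $\beta/n\to0$, with $m$ arbitrary. Fix $c\ge0$, and take suprema over instances in which $P_\tau$ is a point mass.*

1. *If $c\le1$, then $\sup\Delta(\mathcal G_{c\beta})\to1$.*
2. *If $c>1$, then $\displaystyle\sup\Delta(\mathcal G_{c\beta})\sim\frac{c^2}{c-1}\cdot\frac\beta{8n}$.*

The function $c^2/(c-1)$ has its unique minimum at $c=2$. The case $c=1$ also shows that the formula of [10, Theorem 1], which amounts to $\Delta(\mathcal G_\beta)=0$, does not hold in general for new tasks.

*Remark 3 (Mechanism).* Joint training favors meta parameters that fit the noise in the training data. This can add order $\beta^2/n$ to the log-weight of a good task parameter, enough to overcome a small prior mass. A new task receives no such help. Raising the inverse temperature replaces it: a risk advantage $\eta$ gains an extra log-weight $(\lambda-\beta)\eta$. The price is more overfitting on the new task, and $\lambda=2\beta$ balances the two effects.

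## VI. Conclusion and Future Works

After joint Gibbs training, fitting a new task at half the training temperature is asymptotically minimax for the transfer gap, among all rules that keep the meta parameter frozen.

We have not determined the minimax gap for $k>4n$, where the second term of the maximum in (5) becomes active at $\lambda=2\beta$, or when $\beta^2v$ stays bounded. High-probability versions and approximate Gibbs samplers are further directions.

## Appendix

### A. Single-Task Lemmas

Bounds of order $t/N$ for the Gibbs algorithm are standard [11], [14]. We need the constant $1/4$, so we include a proof.

**Lemma 1.** *A Gibbs algorithm with any prior, inverse temperature $t$, a $[0,1]$-valued loss and $N$ independent samples has expected generalization error at most $t/(4N)$.*

*Proof.* The generalization error is an average of one term per sample. Conditioning on the other samples reduces each term to the case of a single sample $Z\sim\mu$, a modified prior, and inverse temperature $s=t/N$.

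Let $V(z)$ be the partition function, and let $\mu'\propto\mu/V$. Given $W=w$, the law of $Z$ is $\mu_s$, where $\mu_y\propto e^{-y\ell(w,\cdot)}\mu'$. We have
$$D(\mu_s\|\mu')=\int_0^s y\operatorname{Var}_{\mu_y}\ell(w,\cdot)\,dy\le s^2/8.$$
Since $\mu'$ does not depend on $w$, it follows that $I(W;Z)\le s^2/8$. By (2), the term is at most $I(W;Z)/s+s/8\le s/4$. ∎

For the rest of this subsection, fix $u$ and a task $T$, and omit them from the notation. Define
$$\varphi_j(t)=-\mathbb E_{D\sim T^{\otimes j}}\log V_t(D).$$
Let $R_\lambda$ be the expected population risk of $\mathcal G_\lambda$ with $k$ samples.

**Lemma 2.** *For $\lambda>\beta$ and $r$ as in Theorem 1,*
$$(\lambda-\beta)R_\lambda\le\varphi_k(\lambda)-\varphi_n(\beta)+\Big(\frac{\lambda^2}{8k}-\frac{\beta^2}{8n}\Big)_++r.$$

*Proof.* Let $q$ be the marginal law of the output of $\mathcal G_\lambda$. Then $R_\lambda=\int L_P\,dq$ and $D(q\|\pi)\le\lambda$. Put $X(w,D)=L_P(w)-L_E(w,D)$, and define
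$$\Gamma(t)=\max_\kappa\big\{t\,\mathbb E_\kappa X-D(\kappa\|q\otimes T^{\otimes k})\big\},$$
where $\kappa$ ranges over couplings of $q$ and $T^{\otimes k}$. The function $\Gamma$ is convex and non-negative, with $\Gamma(0)=0$. It is therefore non-decreasing on $[0,\infty)$.

Let $\kappa_t$ be the maximizer. By (F1),
$$\kappa_t(dw|D)\propto e^{-tL_E(w,D)}\,e^{f(w)+tL_P(w)}q(dw).$$
This is a Gibbs algorithm at inverse temperature $t$ with a data-independent prior. Lemma 1 gives $\mathbb E_{\kappa_t}X\le t/(4k)$. Using $\kappa_t$ as a candidate at $t'<t$, we obtain $\Gamma(t)-\Gamma(t')\le(t-t')t/(4k)$. Summing over finer and finer partitions, and using monotonicity when $b>\lambda$, gives
$$\Gamma(\lambda)-\Gamma(b)\le\frac{(\lambda^2-b^2)_+}{8k},\qquad b\ge0.\tag{8}$$

Every coupling $\kappa$ satisfies
$$\mathbb E\,D(\kappa(\cdot|D)\|\pi)=D(\kappa\|q\otimes T^{\otimes k})+D(q\|\pi).$$
The joint law under $\mathcal G_\lambda$ is one such coupling, and it attains equality in (1). Thus
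$$\varphi_k(\lambda)\ge\lambda R_\lambda+D(q\|\pi)-\Gamma(\lambda).\tag{9}$$

Now take $b=\beta\sqrt{k/n}$. Using $\kappa_b(\cdot|D)$ as a candidate in (1) gives
$$-\mathbb E\log\int e^{-\beta L_P(w)+bX(w,D)}\pi(dw)\le\beta R_\lambda+D(q\|\pi)-\Gamma(b).\tag{10}$$
If $k=n$, the left side equals $\varphi_n(\beta)$. Otherwise it is at least $\varphi_n(\beta)-r$, by Lemma 3 below with $a=\beta/\sqrt n$ and $\rho\propto e^{-\beta L_P}\pi$. Combining (8)–(10) proves the claim. ∎

**Lemma 3.** *Let $x_j(w)=L_P(w)-\ell(w,Z_j)$, with $Z_j$ i.i.d. from $T$. For a probability measure $\rho$ and $a\ge0$, put*
$$\Psi_n=\mathbb E\log\int\exp\Big(\frac a{\sqrt n}\sum_{j=1}^nx_j\Big)d\rho.$$
*Then $|\Psi_n-\Psi_k|\le\frac{a^3}2(n^{-1/2}+k^{-1/2})$.*

*Proof.* We may assume that $\rho$ has finite support. The general case follows by taking empirical measures of i.i.d. draws from $\rho$ and applying bounded convergence.

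Let $G$ be an independent centered Gaussian vector with the covariance of $x_1$. For $s\in[0,1]$, set
$$H_s=a\sqrt{s/n}\sum_{j=1}^nx_j+a\sqrt{1-s}\,G,\qquad\Phi(s)=\mathbb E\log\int e^{H_s}d\rho.$$
Write $\langle\cdot\rangle$ for the average over independent $w,w'$ drawn from the law proportional to $e^{H_s}\rho$. Let $h(w,w')=\frac12\mathbb E(x_1(w)-x_1(w'))^2$, which lies in $[0,\frac12]$. Gaussian integration by parts gives
$$\Phi'(s)=\frac a{2\sqrt{sn}}\sum_{j=1}^n\mathbb E\langle x_j\rangle-\frac{a^2}2\,\mathbb E\langle h\rangle.$$

Fix $j$, and let $\langle\cdot\rangle_y$ be the average when the coefficient of $x_j$ in $H_s$ is replaced by $y$. At $y=0$ this measure is independent of $x_j$, so
$$\mathbb E\langle x_j\rangle_0=0,\qquad\mathbb E\,\partial_y\langle x_j\rangle_y\big|_{y=0}=\mathbb E\langle h\rangle_0.$$
The second derivative of $\langle x_j\rangle_y$ is a third central moment of a variable in $[-1,1]$, so its absolute value is at most $2$. The derivative of $\langle h\rangle_y$ is the covariance of $h$ with $x_j(w)+x_j(w')$, so its absolute value is at most $1/2$. Hence
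$$\big|\mathbb E\langle x_j\rangle_y-y\,\mathbb E\langle h\rangle_y\big|\le\tfrac32y^2.$$

Taking $y=a\sqrt{s/n}$ yields $|\Phi'(s)|\le\frac34a^3\sqrt{s/n}$, and so $|\Psi_n-\Phi(0)|\le a^3/(2\sqrt n)$. Since $\Phi(0)$ does not depend on $n$, the triangle inequality finishes the proof. ∎

### B. Proof of Theorem 1

Condition throughout on $D_{2:m}$, and abbreviate $(M_1,D_1,W_1)$ to $(M,D,W)$. Let $\rho(du)\propto\pi(du)\prod_{i\ge2}V_\beta(u,D_i)$. By (3), the law of $(U,W)$ given $(M,D)$ is
$$\frac{\rho(du)\pi(dw|u)e^{-\beta L_E(u,w,D)}}{V(D)},\qquad V(D)=\int V_\beta(u,D)\rho(du).$$
Let $\nu$ be the marginal law of $U$. Write $\mathbb E'$ for expectation over $(u,T)\sim\nu\otimes P_\tau$, and set
$$A=\mathbb E'R_\lambda,\qquad B=\mathbb E\,L_P(U,W,M),\qquad K=\mathbb E\,D\big(P_{W|U,M}\,\|\,\pi(\cdot|U)\big).$$
The averages of $A$ and $B$ over $D_{2:m}$ are $L_{\rm new}(\mathcal G_\lambda)$ and $\bar L$. All divergences below are finite because the loss is bounded.

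*Step 1: a lower bound at $\beta$.* Equality in (1) and the chain rule give
$$-\mathbb E\log V(D)=\beta\,\mathbb E L_E(U,W,D)+I(U,W;D|M)+K+I(U;M)+D(\nu\|\rho).$$
Using $\nu$ as a candidate in (1) gives
$$-\mathbb E\log V(D)\le\mathbb E'\varphi_n(\beta)+D(\nu\|\rho).$$
Applying (2) conditionally on $M$ gives
$$\beta\,\mathbb E L_E(U,W,D)+I(U,W;D|M)\ge\beta B-\frac{\beta^2}{8n}.$$
Together, these three relations imply
$$\mathbb E'\varphi_n(\beta)\ge\beta B+K+I(U;M)-\frac{\beta^2}{8n}.\tag{11}$$

*Step 2: an upper bound at $\lambda$.* The log-partition function is convex in the energy, so $\varphi_k(\lambda)\le\lambda F_\lambda(u,T)$ by Jensen's inequality. We then apply (2) to $F_\lambda$, followed by (1) with candidate $P_{W|U,M}$:
$$\begin{aligned}\mathbb E'\varphi_k(\lambda)&\le\lambda\,\mathbb E F_\lambda(U,M)+I(U;M)+\frac{\lambda^2\sigma^2}2\\&\le\lambda B+K+I(U;M)+\frac{\lambda^2\sigma^2}2.\end{aligned}\tag{12}$$

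*Step 3: cancellation.* Average Lemma 2 under $\mathbb E'$ and insert (11) and (12). The term $K+I(U;M)$ cancels, leaving
$$(\lambda-\beta)(A-B)\le\frac{\lambda^2\sigma^2}2+\frac{\beta^2}{8n}+\Big(\frac{\lambda^2}{8k}-\frac{\beta^2}{8n}\Big)_++r.$$
Averaging over $D_{2:m}$ proves (5). ∎

### C. A Family of Instances

Fix a finite set $\mathcal W$, a prior $\pi_0$ on it, and a finitely supported law $\Lambda$ on vectors $\theta\in[0,1]^{\mathcal W}$. For an integer $J$, define an instance as follows.

- The prior on $u$ is uniform on $[J]$, and $\pi(\cdot|u)=\pi_0$.
- A task is specified by $J$ rows $\theta_1,\dots,\theta_J$, drawn i.i.d. from $\Lambda$.
- A sample is a table $z\in\{0,1\}^{[J]\times\mathcal W}$ with independent entries $z(u,w)\sim\mathrm{Bern}(\theta_u(w))$.
- The loss is $\ell(u,w,z)=z(u,w)$, so that $L_P(u,w,T)=\theta_u(w)$.

The new task is independent of training. Thus, given all training variables and all other rows, row $U$ of the new task and its data is distributed as a fresh row.

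For a training task, the selected row is biased. To describe the bias, put
$$\psi_t(x)=-n\log\big(1-x(1-e^{-t/n})\big),\qquad\chi=1-e^{-\beta/n}.$$
If $Y$ is an average of $n$ independent $\mathrm{Bern}(x)$ variables, then $\mathbb Ee^{-tY}=e^{-\psi_t(x)}$.

**Lemma 4.** *Let $\theta$ be row $U$ of task $M_1$. As $J\to\infty$ with everything else fixed, the law of $(\theta,W_1)$ converges to*
$$P^*(\theta,w)\propto\Lambda(\theta)\,\pi_0(w)\,e^{-\psi_\beta(\theta(w))}.$$
*Moreover, with $x=\theta(w)$, we have $\bar L\to\mathbb E_{P^*}x$ and $\bar L-\widehat L\to\mathbb E_{P^*}\frac{\chi x(1-x)}{1-\chi x}$.*

*Proof.* Let $Y_{u,i}$ consist of row $u$ of task $M_i$ and row $u$ of its data. These variables are i.i.d. over $(u,i)$. For bounded $f$, the conditional mean of $f(Y_{U,1},W_1)$ given all of them is
$$\frac{\frac1J\sum_u\Big[\sum_w\pi_0(w)f(Y_{u,1},w)e^{-\beta L_E(u,w,D_1)}\Big]\prod_{i\ge2}V_\beta(u,D_i)}{\frac1J\sum_u\prod_{i\ge1}V_\beta(u,D_i)}.$$
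Apply the law of large numbers to the numerator and the denominator. The factors with $i\ge2$ cancel in the limit by independence. By bounded convergence, $(Y_{U,1},W_1)$ converges in law to a fresh row and an independent $w\sim\pi_0$, jointly tilted by $e^{-\beta L_E}$.

Summing out the data gives $P^*$. Given $(\theta,w)$, the selected losses are i.i.d. Bernoulli with mean $x(1-\chi)/(1-\chi x)$. Subtracting this mean from $x$ gives the last claim. ∎

### D. Proof of Theorem 2

Set
$$\delta=2(1-\epsilon)\beta\sigma^2,\qquad\eta=\frac{(1-\epsilon)\beta}{2k},\qquad p=e^{-(1-\epsilon)\beta\delta},\qquad N=\big\lceil e^{(1-\epsilon/2)\beta\eta}\big\rceil.$$
Use Appendix C with $\mathcal W=[N]$, uniform $\pi_0$, and
$$\theta(w)=\tfrac12-\delta\xi-\eta\,\mathbf 1\{w=S\},$$
where $\xi\sim\mathrm{Bern}(p)$ and $S\sim\mathrm{Unif}[N]$ are independent.

We have $\delta+\eta=2(1-\epsilon)\beta v\le\epsilon/16$ and $\beta/n\le16\beta v\le\epsilon/2$. Consequently, for all $x\in[\frac12-\delta-\eta,\frac12]$,
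$$x(1-x)\ge\frac{1-\epsilon/8}4,\qquad\psi_\beta'(x)\ge n\chi\ge(1-\epsilon/4)\beta.\tag{13}$$

*Spread.* Since $\pi_0$ is uniform, $F_t(u,T)$ equals a constant minus $\delta\xi_u$. If $\sigma=0$, it is constant. Otherwise, by (F2), it is sub-Gaussian with variance proxy $\delta^2/(2\log(1/p))=\sigma^2$.

*Training tasks.* By (13), lowering $\theta(w)$ by $y$ multiplies $e^{-\psi_\beta(\theta(w))}$ by at least $e^{(1-\epsilon/4)\beta y}$. Hence
$$\begin{aligned}P^*(\xi=0)&\le p^{-1}e^{-(1-\epsilon/4)\beta\delta}\le e^{-\epsilon\beta\delta/4},\\P^*(w\ne S)&\le(N-1)e^{-(1-\epsilon/4)\beta\eta}\le e^{-\epsilon\beta\eta/4}.\end{aligned}$$
Lemma 4 then gives
$$\lim_{J\to\infty}\bar L\le\tfrac12-\delta-\eta+\delta e^{-\epsilon\beta\delta/4}+\eta e^{-\epsilon\beta\eta/4}.\tag{14}$$
It also gives
$$\lim_{J\to\infty}(\bar L-\widehat L)\ge(1-\epsilon/4)(1-\epsilon/8)\frac\beta{4n}>(1-\epsilon)\frac\beta{4n}.\tag{15}$$

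*New task.* Let $(\xi,S)$ now refer to row $U$ of the new task. Every rule satisfies
$$L_{\rm new}(\mathcal A)=\tfrac12-\delta p-\eta\,\mathbb P(W_T=S).\tag{16}$$
Condition on $\xi$, the training variables, and the other rows. The rule then observes $k$ flips of each of $N$ coins. Every coin has mean $\mu=\frac12-\delta\xi$, except the uniformly chosen coin $S$, which has mean $\mu-\eta$.

Let $P_s$ be the law of the flips and $W_T$ when $S=s$. Let $P_0$ be their law when all coins have mean $\mu$. The log-likelihood ratio $\iota_s=\log(dP_s/dP_0)$ depends only on coin $s$. For any threshold $\zeta$,
$$\mathbb P(W_T=S)\le\frac1N\sum_{s=1}^N\Big[e^\zeta P_0(W_T=s)+P_s(\iota_s>\zeta)\Big]=\frac{e^\zeta}N+P_1(\iota_1>\zeta).$$

Take $\zeta=(1-3\epsilon/4)\beta\eta$, so that the first term is at most $e^{-\epsilon\beta\eta/4}$. By (13), the mean of $\iota_1$ under $P_1$ is
$$k\int_{\mu-\eta}^{\mu}\frac{x-\mu+\eta}{x(1-x)}\,dx\le\frac{2k\eta^2}{1-\epsilon/8}\le(1-7\epsilon/8)\beta\eta.$$
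Moreover, $\iota_1$ is a sum of $k$ independent terms, each with range $\int_{\mu-\eta}^\mu\frac{dx}{x(1-x)}\le5\eta$. Hoeffding's inequality gives
$$P_1(\iota_1>\zeta)\le e^{-\epsilon^2\beta^2/(800k)}\le e^{-\epsilon^2\beta\eta/400}.$$
These bounds hold uniformly in the rule and in $J$.

*Conclusion.* Combine them with (14) and (16), and apply $xe^{-ax}\le1/(ea)$ to each error term. This yields
$$\liminf_{J\to\infty}\inf_{\mathcal A}\Delta(\mathcal A)\ge\delta+\eta-\frac1{e\beta}\Big(\frac{12}\epsilon+2+\frac{400}{\epsilon^2}\Big)>2(1-\epsilon)\beta v-\frac{150}{\epsilon^2\beta}.$$
This inequality and (15) are strict, so both hold for a sufficiently large finite $J$. ∎

### E. Proof of Theorem 3

We use Appendix C with $\Lambda$ a point mass, so all tasks coincide. Put $\lambda=c\beta$ and $H=\beta^2/(8n)\to\infty$. For $t=O(\beta)$, Taylor expansion gives, uniformly in $x\in[0,1]$,
$$\psi_t(x)=tx-\frac{x(1-x)t^2}{2n}+O\Big(\frac{\beta^3}{n^2}\Big),\tag{17}$$
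and the remainder is $o(H)$.

In both constructions, $\omega$ denotes the prior log-odds of $w=0$, and $Y$ is the empirical risk of $w=0$ on the new task. By Chebyshev's inequality, $\beta(Y-\theta(0))=O_P(\sqrt H)=o_P(H)$. For each $(m,n,\beta)$, we choose $J$ large enough that the error in Lemma 4 is $o(\beta/n)$.

*Part 1.* Fix $x\in(0,1)$. Take $\mathcal W=\{0,1\}$, with $\theta(0)=x$ and $\theta(1)=1$. By (17),
$$g\triangleq\beta x-\psi_\beta(x)\sim4x(1-x)H.$$
Choose $\omega=-\beta(1-x)-g/2$.

Under $P^*$, the log-odds of $w=0$ are $\omega+\beta-\psi_\beta(x)=g/2\to\infty$. Thus $\bar L\to x$.

On the new task, since $\lambda\le\beta$, the log-odds of $w=0$ are
$$\omega+\lambda(1-Y)\le\omega+\beta(1-Y)=\beta(x-Y)-g/2.$$
They tend to $-\infty$ in probability, so $L_{\rm new}(\mathcal G_\lambda)\to1$ and $\Delta(\mathcal G_\lambda)\to1-x$. Since $x$ is arbitrary and $\Delta\le1$ always, Part 1 follows.

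*Part 2.* The upper bound is Theorem 1 with $\sigma=0$.

For the lower bound, fix $0<y<c^2/(c-1)$. Put $\eta=y\beta/(8n)$ and $g=(c^2-(c-1)y)H$. Then $\eta\to0$, $\beta\eta=yH$, and $g$ is a fixed positive multiple of $H$.

Take $\mathcal W=\{0,1,\dots,N\}$, with $\theta(0)=\frac12-\eta$ and $\theta(w)=\frac12$ for $w\ge1$. Choose $\omega=-yH+g/2$, and spread the remaining prior mass uniformly.

By (17), the log-odds of $w=0$ under $P^*$ are
$$\omega+\psi_\beta(\tfrac12)-\psi_\beta(\tfrac12-\eta)=g/2+o(H),$$
for every $N$. Thus $\bar L=\frac12-(1-o(1))\eta$.

On the new task, $\frac1N\sum_{w\ge1}e^{-\lambda L_E(U,w,D_T)}$ converges in probability to $e^{-\psi_\lambda(1/2)}$ as $N\to\infty$. Choose $N$ sufficiently large for each $(n,\beta)$, before choosing $J$. The log-odds of $w=0$ are then
$$\omega-\lambda Y+\psi_\lambda(\tfrac12)+o_P(1)=\omega+cyH-c^2H+o_P(H)=-g/2+o_P(H).$$
Hence $L_{\rm new}(\mathcal G_\lambda)=\frac12-o(\eta)$, and $\Delta(\mathcal G_\lambda)\sim y\beta/(8n)$. Letting $y$ increase to $c^2/(c-1)$ completes the proof. ∎
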